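# On the Sawtooth Geometry and Exponential Steepness of the Optimal Value Function of Weak-Torque Pendulum Swing-up

Claude

*Autonomous unpublished manuscript*

## Abstract

Computed value functions for torque-limited pendulum swing-up contain cliffs that look like discontinuities. We ask how high and how steep these cliffs are. We answer asymptotically, as the torque bound $\mu$ tends to zero with damping $\beta\mu$, $0\le\beta<1/2$, on bounded ranges of energy where the torque can overcome the damping. Away from the hanging equilibrium and from thin strips around the cliffs, we determine the value function, whose size is $1/\mu$, up to an error $O(\sqrt\mu)$. It is an explicit baseline plus a *sawtooth*. The height $H$ of a tooth is the cost of the cheapest free swing between the current energy and the upright energy. We then show that the cliffs are continuous and have a logarithmic profile. On *every* open set $U$ in the stated range, the largest slope is
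$$\exp\Big(\frac{\sup_U H+o(1)}{(q_1+r)\mu^2}\Big),$$
where $q_1$ and $r$ weight the angle and the torque. As consequences, we obtain the suboptimality of energy pumping and a lower bound on the weights of neural networks that approximate the value function uniformly.

## 1 Introduction

Pendulum swing-up with a weak motor is a standard test for optimal control and reinforcement learning. Han and Yang (2024) computed its infinite-horizon value function and found spiral lines across which the value appears to jump. They traced these lines to the state where maximal torque balances gravity, and conjectured that the jumps are real.

A computation cannot tell a jump from a sufficiently steep slope, and a proof of continuity would not explain what the computation shows. We therefore ask a quantitative question: *what determines the height of a cliff, and how fine a resolution is needed to see inside it?*

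**Problem Setup.** Measure time in units of $\sqrt{l/g}$ and torque in units of $mgl$. The state $x=(\theta,\omega)$ lies on the cylinder $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$, and $|x|$ is its distance from the upright state $0$. The dynamics are
$$\dot\theta=\omega,\qquad \dot\omega=\sin\theta-\beta\mu\,\omega+u,\qquad |u|\le\mu. \tag{1}$$
A control is *admissible* if it is piecewise continuous and $x(t)\to0$. The optimal value function is
$$J_\mu(x)=\inf_{u\text{ admissible}}\int_0^\infty\big(q(x(t))+ru(t)^2\big)\,dt,\qquad q=2q_1(1-\cos\theta)+q_2\omega^2. \tag{2}$$
This is the problem of Han and Yang in dimensionless form. We write
$$h(x)=\tfrac12\omega^2+\cos\theta-1,\qquad \kappa=q_1+r,\qquad \theta_E=\arcsin\mu.$$
The energy $h$ is $0$ at the upright equilibrium and $-2$ at the hanging one.

**Assumption 1 (Weak Torque).** *The weights $q_1,q_2,r>0$ and the ratio $\beta\in[0,1/2)$ are fixed, and $\mu$ is sufficiently small. Initial states lie in $\mathcal X=\{x:\beta^2(2h(x)+4)<1\}$.*

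Damping of order $\mu$ is the natural scaling, because the motor supplies at most $2\pi\mu$ of work per swing. On $\mathcal X$ we have $\beta|\omega|<1$, so the motor can cancel the damping. The set $\mathcal X$ contains $\{h\le0\}$, and it is the whole cylinder when $\beta=0$.

A *band* is a set $\mathcal D=\{h_-\le h\le h_+\}\subset\mathcal X$ with $-2<h_-<0<h_+$. Assumption 1 holds throughout. Constants, and the required smallness of $\mu$, may depend on the fixed data and on the band or open set under discussion.

### 1.1 Related Work

**Geometry of the Value Function.** Hauser and Osinga (2001) and Holzhüter (2004) studied the problem numerically without saturation. With saturation, Lutter et al. (2019) describe their learned value function as discontinuous. Han and Yang (2024, Appendix E of the arXiv version) identify the balance point, which they call the E-point. They also observe that the bang-bang trajectory leading to it can be crossed in only one direction. We use both observations. The linear counterpart of this barrier is the boundary of the null controllable region (Hu and Lin, 2001).

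**Averaging.** Averaging gives the leading behavior of weakly controlled oscillators (Bombrun and Pomet, 2013; Gaitsgory and Rossomakhine, 2016). The closest analytic work is Ovseevich (2013), who finds the leading term of the minimum time to damp a pendulum by following its energy from swing to swing. We adopt that decomposition. Leading-order results leave an error $o(1/\mu)$, whereas the cliffs have height of order one. Our phase variable is an analogue of the pseudo-phase in the theory of separatrix crossing (Cary and Skodje, 1989; Neishtadt and Vasiliev, 2005). Our comparison controls modify the energy pumping of Åström and Furuta (2000).

**Regularity and Approximation.** A standard way to prove Lipschitz continuity is to reuse a control from a nearby state until the trajectory is close to the target (Bardi and Capuzzo-Dolcetta, 1997; Cannarsa and Sinestrari, 2004). We use this argument too, and our work lies in finding its sharp exponent. Kunisch and Vásquez-Varas (2026) construct approximations that preserve Lipschitz and semiconcavity constants. Our results show how large the Lipschitz constant is in a basic example.

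### 1.2 Contributions

Theorem 1 gives a formula for $J_\mu$ with vanishing error, valid on any band outside thin strips. It also evaluates the loss incurred by energy pumping. Theorem 2 gives the location, height and inner profile of the cliffs. Theorem 3 gives the exact exponential rate of the largest slope on every relatively compact open subset of $\mathcal X$. Corollary 4 converts these results into a trade-off between uniform accuracy and Lipschitz constant. We know of no earlier determination of the order-one term or of this rate.

**Limitations.** The results are asymptotic and certify nothing at a prescribed $\mu$. Theorems 1 and 2 exclude a fixed neighborhood of the hanging equilibrium, and Theorem 2 also excludes one of the separatrix $\{h=0\}$. Theorem 3 has neither exclusion.

## 2 A Sawtooth Formula for the Value Function

All quantities in the formula are integrals along orbits of the free pendulum $\ddot\theta=\sin\theta$. On $\mathcal X$ these orbits are realized by $u=\beta\mu\omega$, which we call *coasting*. Put $\chi=1$ if $h\le0$ and $\chi=-1$ if $h>0$. The control $u=\chi\mu\operatorname{sgn}\omega$, which we call *pumping*, moves the energy toward $0$.

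**Free Swings.** An *apex* is a state with $\omega=0$ or $\theta=0$. A free swing runs from an apex through the bottom to the next apex. We parametrize it by $\phi=\theta\operatorname{sgn}\omega \pmod{2\pi}$. At energy $h>-2$, the angle $\phi$ runs from $a$ to $2\pi-a$ at speed $w_h$, where
$$a=a(h)=\arccos(1+\min\{h,0\}),\qquad w_h(\phi)=\sqrt{2(h+1-\cos\phi)}.$$
An apex is regarded as the start of a swing, so that $\phi=a$ there. For a state $x$ with coordinates $(h,\phi)$, set
$$Q(x)=\int_a^\phi\frac{q(\psi,w_h(\psi))}{w_h(\psi)}\,d\psi,\qquad P(x)=\int_a^\phi\big(1-\chi\beta w_h(\psi)\big)\,d\psi. \tag{3}$$
Let $S(h)$ and $\ell(h)$ be the values of these two integrals over the whole swing, and let $\lambda=P/\ell\in[0,1)$. Thus $S$ is the state cost of one swing, $\mu\ell$ is to first order the energy progress from one swing of pumping, and $\lambda$ is the fraction of the current swing already used.

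Put $k^2=1+h/2$, and let $\mathrm K,\mathrm E$ be the complete elliptic integrals. Then $\ell=2\pi-2a-\chi\beta A$, and
$$\begin{aligned}
h<0:&\quad A=8\mathrm E(k)-8(1-k^2)\mathrm K(k),&& S=8q_1\mathrm E(k)+q_2A,\\
h>0:&\quad A=8k\,\mathrm E(1/k),&& S=(q_1+q_2)A-8q_1(k-1/k)\mathrm K(1/k).
\end{aligned} \tag{4}$$
The function $S$ is positive and continuous on $[-2,\infty)$, with $S(-2)=4\pi q_1$ and $S_0:=S(0)=8(q_1+q_2)$.

**Phase and Height.** The averaged number of remaining swings and the averaged cost are
$$N(h)=\frac\chi\mu\int_h^0\frac{de}{\ell(e)},\qquad V(h)=\frac\chi\mu\int_h^0\frac{S(e)}{\ell(e)}\,de. \tag{5}$$
Define the phase $\nu$, the sawtooth $\sigma$, the baseline $G$ and the height $H$ by
$$\nu=N+\lambda,\qquad \sigma=\lceil\nu\rceil-\nu,\qquad G=V+\lambda S-Q,\qquad H(h)=\min_{e\text{ between }h\text{ and }0}S(e). \tag{6}$$
The function $\lambda S-Q$ does not depend on $\mu$. It is the time integral, from the last apex, of the locally Lipschitz function $(|\omega|-\chi\beta\omega^2)S/\ell-q$, which integrates to zero over a swing. Hence $\lambda S-Q$ is locally Lipschitz where $h\notin\{-2,0\}$.

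**Theorem 1 (Sawtooth Formula).** *For each band $\mathcal D$ there is a constant $C$ such that, for small $\mu$ and all $x\in\mathcal D$:*

*(i) $G-C\sqrt\mu\le J_\mu\le G+H+C\sqrt\mu$.*

*(ii) If $\operatorname{dist}(\nu(x),\mathbb Z)\ge C\sqrt\mu$, then*
$$J_\mu(x)=G(x)+H(h(x))\,\sigma(x)+O(\sqrt\mu). \tag{7}$$

*(iii) Under the same condition, pumping until $h=0$ and then coasting is admissible. Its cost exceeds $J_\mu(x)$ by $(S_0-H)\sigma+O(\sqrt\mu)$.*

The proof is in Appendix A. The idea is that the pendulum must make a whole number of swings, so a fraction $\sigma$ of a swing is left over. Energy pumping spends this fraction at the end, at price $S_0$. It is asymptotically optimal to spend it by coasting at the cheapest energy on the way, at price $H$.

If $q_2\ge q_1$, differentiating (4) shows that $S$ is increasing, so $H(h)=S(\min\{h,0\})$. Below the separatrix, the rule is then to coast first and pump afterwards.

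## 3 Height and Steepness of the Cliffs

### 3.1 Profile of a Cliff

The E-point $x_E=(\theta_E,0)$ is a saddle of (1) under $u=-\mu$. For each $\chi=\pm1$, take its stable branch with $\chi\omega<0$, continue it backward under $u=\chi\mu\operatorname{sgn}\omega$, and keep the part where $\chi h<0$. Let $\Sigma_\mu$ be the union of these two curves and their images under $x\mapsto-x$.

**Theorem 2 (Logarithmic Cliffs).** *Fix a band $\mathcal D$ and numbers $\eta,\alpha>0$. Uniformly over $x\in\Sigma_\mu\cap\mathcal D$ with $|h(x)|\ge\eta$:*

*(i) $\operatorname{dist}(\nu(x),\mathbb Z)=O(\sqrt\mu)$ and $J_\mu(x)=G(x)+H(h(x))+O(\sqrt\mu)$.*

*(ii) With $\delta=e^{-\alpha/(\kappa\mu^2)}$,*
$$J_\mu(x)-\min_{|y-x|\le\delta}J_\mu(y)=\big(H(h(x))-\alpha\big)_++o(1). \tag{8}$$

The proof is in Appendix B. A state at distance $\delta$ from $\Sigma_\mu$, on the favorable side, can save one swing. To do so it must hover near the E-point for a time close to $\log(1/\delta)$, paying about $\kappa\mu^2$ per unit time. At resolution $\delta$ the cliff therefore looks like a jump of size $H-\kappa\mu^2\log(1/\delta)$. The apparent jump closes when hovering costs as much as the extra swing.

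### 3.2 The Largest Slope

For a set $U$, write $H_U=\sup_{x\in U}H(h(x))$.

**Theorem 3 (Exact Exponential Steepness).** *Let $U$ be a nonempty open set with compact closure in $\mathcal X$. For small $\mu$, the function $J_\mu$ is locally Lipschitz on $U$, and*
$$\lim_{\mu\to0}\ \mu^2\log\|\nabla J_\mu\|_{L^\infty(U)}=\frac{H_U}{q_1+r}. \tag{9}$$
*If $U$ meets $\{h=0\}$, the limit is $8(q_1+q_2)/(q_1+r)$.*

The proof is in Appendix C. The limit is positive however small $U$ is, and it does not depend on $\beta$.

**Remark (Size of the Effect).** The parameters of Han and Yang correspond to $\mu\approx0.204$, $\beta\approx0.157$, $S_0\approx27.6$ and $\kappa\mu^2\approx1.29$. Dropping the error terms suggests slopes on the scale $e^{21.4}\approx2\times10^9$. It also suggests that a tenfold refinement of the grid reduces the apparent jump by only about $3$. These figures are illustrations and are not certified bounds.

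## 4 Neural Approximation

Let $\mathcal E_\mu(U,\alpha)$ be the infimum of $\sup_U|f-J_\mu|$ over functions $f$ with Lipschitz constant at most $e^{\alpha/(\kappa\mu^2)}$.

**Corollary 4 (Accuracy versus Lipschitz Constant).** *For $U$ as in Theorem 3 and $\alpha>0$,*
$$\liminf_{\mu\to0}\mathcal E_\mu(U,\alpha)\ge\tfrac12(H_U-\alpha)_+.$$
*If $U$ is a disc of radius at most $1$ whose closure avoids the levels $h=-2$ and $h=0$, then $\mathcal E_\mu(U,\alpha)$ converges to the right-hand side.*

The proof is in Appendix C. Consider a feedforward network with input $(\sin\theta,\cos\theta,\omega)$, $1$-Lipschitz activations and weight matrices $W_i$. Its Lipschitz constant is at most $\prod_i\|W_i\|$. To achieve a fixed uniform error $\varepsilon<H_U/2$ on $U$, it must therefore satisfy
$$\sum_i\log\|W_i\|\ge\frac{H_U-2\varepsilon-o(1)}{(q_1+r)\mu^2},$$
whatever its width or training data. This bound concerns uniform error in the value. It does not prevent a small network from inducing a stabilizing controller.

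## 5 Conclusion

Under weak torque and comparably weak damping, two prices govern the cliffs of the swing-up value function. The price $H$ of one extra swing sets their height. The ratio of $H$ to the price $(q_1+r)\mu^2$ of hovering for unit time sets the logarithm of their slope. In this regime the value function is continuous, but its cliffs look like jumps at every resolution polynomial in $\mu$.

## Appendix A. Proof of Theorem 1

Put $\rho=\mu^{2/5}$ and $B_R=\{|x|<R\}$. In each argument, $\chi$ is fixed by the initial state. We keep that $\chi$ in (3) and (5) even if the energy reaches or crosses $0$.

On a band, $S$ and $\ell$ are continuous and bounded below by a positive constant. By (4) and the logarithmic expansions of $\mathrm K$ and $\mathrm E$ at $1$, both satisfy
$$|f'(h)|\le C|h|^{-1/2},\qquad |f''(h)|\le C|h|^{-3/2}. \tag{A1}$$
In particular, both are $\frac12$-Hölder.

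### A.1 Chains of Swings

Let $v=u\operatorname{sgn}\omega$. While the pendulum moves in one direction within a band,
$$\ddot\phi=\sin\phi-\beta\mu\dot\phi+v,\qquad \frac{dh}{d\phi}=v-\beta\mu|\omega|,\qquad \Big|\frac{dh}{d\phi}\Big|\le2\mu. \tag{A2}$$
A *swing* is a controlled arc from an apex through the bottom to the next apex, with $\omega\ne0$ in between. An endpoint may be approached in infinite time. A *chain* is a finite sequence of swings, each starting where the previous one ends, possibly after a pause.

If $\theta_E<\phi\le\pi$ and $\dot\phi\ge0$, the pendulum passes the bottom without stopping. Indeed, $e^{\beta\mu t}\dot\phi$ increases while $\sin\phi>\mu$, and a band contains no rest state near the bottom. Consequently,
$$\text{an apex from which no swing starts has } |h|\le C\mu^2. \tag{A3}$$

Consider a chain in a band, with apex energies $h_0,\dots,h_n$. Integrating over its $k$th swing, define
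$$L_k=\int(1-\chi\beta|\omega|)\,d\phi,\qquad s_k=\frac1{L_k}\int\Big(1-\frac{\chi v}\mu\Big)d\phi,\qquad D=\sum_{k=1}^ns_k.$$
We call $s_k$ the *slack*. Its integrand is nonnegative and vanishes during pumping. We have $c\le L_k\le C$ and $0\le s_k\le C$, and (A2) gives
$$\chi(h_k-h_{k-1})=\mu L_k(1-s_k). \tag{A4}$$

**Lemma A1 (Accounting).** *There is $C_0\ge2$ such that the following holds with $R_0=2C_0\mu$. Let $R\in\{R_0,2\rho\}$, and let $c_k$ be the cost of the $k$th swing incurred outside $B_R$. Then*
$$N(h_0)-N(h_n)=n-D+O\big(\sqrt\mu\,(1+D)\big), \tag{A5}$$
$$\sum_kc_k=V(h_0)-V(h_n)+\sum_ks_kS(h_k)+O\big(\sqrt\mu\,(1+D)\big). \tag{A6}$$
*Moreover, $n\le C(1/\mu+D)$ and $L_k=\ell(h_k)+O(\sqrt\mu)$. Each swing spends time $O(\log(1/\mu))$ outside $B_{R_0}$.*

*Proof.* We count the swings, expand the cost of half a swing, and then sum.

**Counting.** Sum (A4) between the first and last index for which $h_k$ lies in a given interval of length $d$. This shows that
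$$\text{at most } C(1+d/\mu+D) \text{ of the } h_k \text{ lie in that interval.} \tag{A7}$$
The bound on $n$ follows.

**Half a swing.** Consider the half of swing $k$ joining the bottom to an apex of energy $h$. Parametrize it by the angular distance $\phi\in(a,\pi)$ from the top, and put $y=\phi-a$ and $w=w_h(\phi)$. Its energy is $h+\Delta(\phi)$ with $|\Delta|\le2\mu y$, so $\omega^2=w^2+2\Delta$.

For $h\le0$ we have $w^2=4\sin\frac{\phi+a}2\sin\frac y2$. For $h>0$ we have $w^2\ge2h+c\phi^2$. In both cases,
$$w^2\ge c\,y\big(\phi+\sqrt{|h|}\big). \tag{A8}$$
Hence $\big||\omega|-w\big|\le2|\Delta|/w\le C\mu$, which gives the estimate of $L_k$.

Choose $C_0$ so that $|\Delta|\le w^2/4$ wherever $\phi+\sqrt{|h|}\ge C_0\mu$. Call this the *regular part*. There $|\omega|$ is comparable to $w$ and $w^2\ge cy(y+\mu)$, so $\int d\phi/w=O(\log(1/\mu))$. On the remaining part $\phi<C_0\mu$, and points outside $B_{R_0}$ have $|\omega|\ge C_0\mu$. This proves the time bound. The control cost outside $B_R$ is therefore $O(\mu^2\log(1/\mu))$.

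Let $F(\phi,h)$ be either integrand in (3). The corresponding integrand along the controlled arc is $F(\phi,h+\Delta)$. By (A8),
$$|F_h|\le C(w^{-1}+\phi^2w^{-3})\le Cy^{-3/2},\qquad y^2|F_{hh}|\le C/w.$$
On the regular part, these bounds also hold at all energies between $h$ and $h+\Delta$. Integrating (A2) from the apex gives
$$\Delta=\pm\chi\mu\big[P(h,\phi)+O(\mu y)+O(\min\{y,s_k\})\big],$$
with $+$ on a descending half and $-$ on an ascending half. Note that $\int_0^\pi y^{-3/2}\min\{y,s\}\,dy\le4\sqrt s$, and that $b_F(h)=\chi\int_a^\pi F_hP\,d\phi$ is bounded.

If $|h|>C\rho^2$ with $C$ large, the whole half swing is regular and avoids $B_{2\rho}$. Taylor's formula then gives
$$\int_a^\pi F(\phi,h+\Delta)\,d\phi=\int_a^\pi F(\phi,h)\,d\phi\pm\mu b_F(h)+O\big(\mu\sqrt{s_k}+\mu^2\log(1/\mu)\big).$$

If $|h|\le C\rho^2$, the same estimate holds with an extra error $O(\rho^2)$, provided that cost is counted only outside $B_R$. For the integrand of $P$, this follows from $\big||\omega|-w\big|\le C\mu$. For the integrand of $Q$, apply Taylor's formula on $\phi\ge2\rho$. On $\phi\le2\rho$ the free integral is $O(\rho^2)$ by (A8), and so is the controlled integral over the regular part. On the remaining part outside $B_R$ we have $\phi\le|\omega|\le C\rho$, so the integrand is $O(\rho)$.

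**Summation.** Write $\hat f_k=\frac12(f(h_{k-1})+f(h_k))$. Adding the two halves, we obtain bounded functions $b_Q,b_P$ with
$$\begin{aligned}
c_k&=\hat S_k+\mu\big(b_Q(h_{k-1})-b_Q(h_k)\big)+O(\epsilon_k),\\
L_k&=\hat\ell_k+\mu\big(b_P(h_{k-1})-b_P(h_k)\big)+O(\epsilon_k),
\end{aligned} \tag{A9}$$
where $\epsilon_k=\mu\sqrt{s_k}+\mu^2\log(1/\mu)+\rho^2\mathbf 1_{\{|h_k|\le C\rho^2\}}$.

Put $\Xi=\sqrt\mu\,(1+D)$. From (A7), $\sum\sqrt{s_k}\le\sqrt{nD}$ and $\rho^4/\mu=\mu^{3/5}$, we get $\sum\epsilon_k=O(\Xi)$. The first line of (A9) telescopes, so $\sum c_k=\sum\hat S_k+O(\Xi)$.

Now let $f=1$ or $f=S$. By (A1) and (A4),
$$\frac\chi\mu\int_{h_{k-1}}^{h_k}\frac f\ell\,de=(1-s_k)L_k\frac{\hat f_k}{\hat\ell_k}+O\big(\mu^2(|h_k|+\mu)^{-3/2}\big).$$
Here we use Taylor's formula when $|h_k|\ge C\mu$ and Hölder continuity otherwise. Applying (A7) to intervals of length $\mu$ bounds the sum of the errors by $C\,\Xi\sum_{j\ge1}j^{-3/2}$.

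We may also replace $L_k$ by $\hat\ell_k$ at total cost $O(\Xi)$. First, $\sum s_k|L_k-\hat\ell_k|\le C\mu D$. Second, consecutive ratios $\hat f_k/\hat\ell_k$ differ by $O(\sqrt\mu)$, so (A9) and summation by parts give
$$\sum_k(L_k-\hat\ell_k)\hat f_k/\hat\ell_k=O(\mu+n\mu^{3/2}+\Xi)=O(\Xi).$$
Thus
$$\frac\chi\mu\int_{h_0}^{h_n}\frac f\ell\,de=\sum_k(1-s_k)\hat f_k+O(\Xi).$$
Taking $f=1$ gives (A5). Taking $f=S$ and using $\hat S_k=S(h_k)+O(\sqrt\mu)$ gives (A6). ∎

We record two facts. First, a coasting arc within a swing contributes its increment of $\lambda$ to the slack, up to $O(\sqrt\mu)$. Second, the definitions give
$$|x|=O(\mu)\quad\Longrightarrow\quad G(x)=O(\mu),\quad \operatorname{dist}(\nu(x),\mathbb Z)=O(\mu). \tag{A10}$$

### A.2 Lower Bound

Given an admissible trajectory from $x$, prepend the coasting arc from the last apex of the free orbit to $x$. Follow successive swings, and stop after the first one that ends with $\chi h_n\ge0$, or when no further swing starts. We call the result *the chain of the trajectory*. Its length $n\ge0$ is finite because $x(t)\to0$. Let $c_{\rm out}$ be the cost of the original trajectory incurred outside $B_{2\rho}$.

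**Lemma A2 (Cost of Slack).** *If $x\in\mathcal D$ and $c_{\rm out}\le G+H+1$, then the chain lies in a fixed slightly larger band, and*
$$n-\nu\ge-C\sqrt\mu,\qquad c_{\rm out}\ge G+H(n-\nu)-C\sqrt\mu.$$
*In particular, every admissible trajectory from $x$ has $c_{\rm out}\ge G-C\sqrt\mu$.*

*Proof.* Fix $\eta_0>0$ such that enlarging $[h_-,h_+]$ by $\eta_0$ at both ends still gives a band. Assume first that $\chi h(x(t))\ge\chi h(x)-\eta_0$ for all $t$. The chain then lies in the enlarged band.

If $n=0$, then $\phi(x)\le\theta_E$ and $|h(x)|\le C\mu^2$. Hence $\nu$ and $G$ are $O(\mu)$, and the claim holds.

If $n\ge1$, then (A2) and (A3) give $-C\mu^2\le\chi h_n\le C\mu$. Thus $s_*:=-N(h_n)$ lies in $[-C\mu,C]$, and $-V(h_n)=S_0s_*+O(\sqrt\mu)$. The prepended arc costs $Q(x)+O(\mu^2)$, so (A6) gives
$$c_{\rm out}\ge V(h_0)-Q(x)+\sum_ks_kS(h_k)+S_0s_*-C\sqrt\mu\,(1+D). \tag{A11}$$
Since $S\ge c$, this implies $c_{\rm out}\ge V(h_0)+cD-C$. The hypothesis therefore forces $D\le C$.

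By (A4), every $h_k$ now lies within $C\mu$ of the segment between $h_0$ and $0$. Hence $S(h_k)\ge H-C\sqrt\mu$. The prepended arc gives $s_1\ge\lambda-C\sqrt\mu$, and (A5) gives
$$n-\nu=D+s_*-\lambda+O(\sqrt\mu)\ge-C\sqrt\mu.$$
In (A11), charge the portion $\lambda$ of $s_1$ at price $S(h_0)$. Charge the rest of $D$, and $s_*$, at price at least $H$. This proves the cost bound.

Finally, suppose that the assumption fails. Start the trajectory at the last time when $\chi h=\chi h(x)-\eta_0$. Its chain lies in the enlarged band, so (A11) gives $c_{\rm out}\ge V(h(x))+c\eta_0/\mu-C$. This contradicts the hypothesis for small $\mu$. ∎

This proves the lower bound in Theorem 1(i). Under the condition in (ii), the relations $n-\nu\in\sigma+\mathbb Z$ and $n-\nu\ge-C\sqrt\mu$ force $n-\nu\ge\sigma$, once the constant in the theorem is large enough. This gives the lower bound in (7).

### A.3 Upper Bound

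Consider a pumping arc from $x$ to $x'$ that stays in $\mathcal D\cap\{\chi h\le0\}$ and avoids $B_{R_0}$. Extend it by coasting at both ends to form a chain. The only slacks are $\lambda(x)$ at the start and $1-\lambda(x')$ at the end, up to $O(\sqrt\mu)$. Lemma A1 gives
$$\nu(x)-\nu(x')\in\mathbb Z+O(\sqrt\mu),\qquad \text{cost}=G(x)-G(x')+O(\sqrt\mu). \tag{A12}$$
It also bounds the duration by $C\mu^{-1}\log(1/\mu)$. Thus pumping reaches $\{h=0\}$ or $\overline B_{R_0}$ in finite time.

If $\operatorname{dist}(\nu(x),\mathbb Z)\ge C\sqrt\mu$ with $C$ large, then (A10) and (A12) exclude the ball. The arc reaches $h=0$ with $1-\lambda(x')=\sigma(x)+O(\sqrt\mu)$. Coasting from there to the top has control cost $O(\mu^2)$ and state cost
$$S_0-Q(x')=G(x')+S_0\big(1-\lambda(x')\big).$$
Therefore
$$\text{pumping followed by coasting costs } G(x)+S_0\sigma(x)+O(\sqrt\mu). \tag{A13}$$
If $h(x)=0$, then (A13) holds with no condition on $\nu$, and $H=S_0$. This gives both upper bounds in that case.

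Suppose $h=h(x)\ne0$. Fix a large $C_1$, and choose $p\in[0,1)$ with $\nu(x)+p\equiv-C_1\sqrt\mu\pmod1$. Let $e^*$ attain the minimum in (6). Let $e$ have the sign of $h$ and satisfy $|e|=\min\{|h|,\max\{|e^*|,\mu\}\}$. Then $S(e)\le H+C\sqrt\mu$. Apply the following control.

1. Pump until the energy is $e$. This arc is empty or has $|h|\ge\mu$ throughout, so (A12) applies.
2. Coast until $\lambda$ has advanced by $p$ modulo $1$. By (6), the cost is the decrease of $G$ plus $pS(e)+O(\mu^2)$.
3. Pump to $h=0$ and coast. This stage starts with $\sigma=C_1\sqrt\mu+O(\sqrt\mu)$, where the error constant does not depend on $C_1$. Hence (A13) applies.

The total cost is at most $G+Hp+C\sqrt\mu$. Since $p<1$, part (i) follows. Under the condition in (ii) we have $p=\sigma-C_1\sqrt\mu$, which completes (7). Subtracting (7) from (A13) proves (iii). ∎

## Appendix B. Proof of Theorem 2

We first bound the slope of $J_\mu$ in terms of $J_\mu-G$. We then evaluate $J_\mu$ on $\Sigma_\mu$ and construct a cheaper trajectory nearby.

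### B.1 A Bound on the Slope

For $0<\epsilon\le1/4$, let
$$\mathcal C_\epsilon=\{x:|x|\le2\rho,\ |\theta+\omega|\le(1-\epsilon)\mu\}.$$

**Lemma B1 (Near the Upright State).** *For fixed $\epsilon$ and small $\mu$, we have $J_\mu\le C_\epsilon\rho^2$ on $\mathcal C_\epsilon$. There is also $c_0\in(0,1/2]$ such that $J_\mu$ is $C\mu$-Lipschitz on $\overline B_{2c_0\mu}$.*

*Proof.* Put $z=\theta+\omega$ and use
$$u=-(1+\epsilon)z+\theta-\sin\theta+\beta\mu\omega.$$
Then $\dot z=-\epsilon z$ and $\dot\theta=-\theta+z$. The state stays $O(\rho)$ and decays exponentially. Also $|u|\le(1-\epsilon^2)\mu+O(\rho^3+\mu\rho)\le\mu$. This proves the first claim.

The torque required by a path $\theta(t)$ is $\ddot\theta+\beta\mu\dot\theta-\sin\theta$. Choose $c_0$ so small that solutions of $\ddot\theta+2\dot\theta+\theta=0$ starting in $\overline B_{6c_0\mu}$ require torque at most $\mu/2$. Their cost is $O(\mu^2)$.

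Let $x\ne y$ lie in $\overline B_{2c_0\mu}$. Put $p=|y-x|/(4c_0\mu)\le1$ and $\tilde x=x+(y-x)/p$. Let $\tilde\theta$ be the solution just described from $\tilde x$, with torque $\tilde u$. Let $(\theta,u)$ be nearly optimal from $x$, with cost $O(\mu^2)$. This trajectory stays $O(\mu)$ because $\big|\frac d{dt}|x|^2\big|\le C(q+ru^2)$.

The path $(1-p)\theta+p\tilde\theta$ starts at $y$ and requires torque
$$(1-p)u+p\tilde u+O(p\mu^2|\theta-\tilde\theta|).$$
Its magnitude is at most $\mu-p\mu/2+Cp\mu^3\le\mu$. Both original paths, with their velocities and torques, have $L^2$ norm $O(\mu)$. The cost therefore changes by $O(p\mu^2)=O(\mu|y-x|)$. ∎

**Lemma B2 (Cost of Hovering).** *Consider an admissible trajectory whose cost is $O(1/\mu)$ and within $\mu$ of optimal. Suppose that its cost $c_{\rm in}$ inside $\overline B_{2\rho}$ is $O(1)$. Then the first time $\tau$ at which $|x|\le c_0\mu$ satisfies*
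$$\kappa\mu^2\tau\le c_{\rm in}+o(1),$$
*uniformly over such trajectories.*

*Proof.* Since $q\ge c|x|^2$, the time spent outside $B_\rho$ is $O(\mu^{-1}\rho^{-2})=o(\mu^{-2})$.

Fix $\epsilon$, and let $\tau_1\le\tau$ be the first time in $\mathcal C_\epsilon$. Every tail of the trajectory is within $\mu$ of optimal, so the cost after $\tau_1$ is at most $C_\epsilon\rho^2+\mu$. Before $\tau$ the running cost is at least $c\mu^2$. Hence $\tau-\tau_1=o(\mu^{-2})$.

Let $I\subset[0,\tau_1)$ be a maximal interval on which the trajectory lies in $B_{2\rho}$, and suppose that it meets $B_\rho$ during $I$. On $I$ the quantity $\theta+\omega$ has constant sign. By symmetry, assume $\theta+\omega\ge\zeta:=(1-\epsilon)\mu$. Integrating (1) gives
$$\int_I\theta\ge\zeta|I|-C\rho,\qquad -\int_Iu\ge(\zeta-C\rho^3)|I|-C\rho.$$
Now use $\theta^2\ge2\zeta\theta-\zeta^2$, $u^2\ge-2\zeta u-\zeta^2$ and $q\ge(1-\rho^2)q_1\theta^2$. Since $\rho^3=o(\mu)$,
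$$\operatorname{cost}(I)\ge(1-o(1))\kappa\zeta^2|I|-C\mu\rho.$$
Every such interval, except possibly the first, crosses the annulus $\rho\le|x|\le2\rho$. The speed there is $O(\rho)$, so the crossing costs at least $c\rho^2$. For these intervals, the term $C\mu\rho$ is therefore $o(1)\operatorname{cost}(I)$.

Summing gives $\kappa(1-\epsilon)^2\mu^2\tau\le c_{\rm in}+o(1)$, and $\epsilon$ is arbitrary. ∎

The proof uses only the cost inside the open ball $B_{2\rho}$. From now on, $c_{\rm in}$ denotes that cost, so the total cost is $c_{\rm in}+c_{\rm out}$.

**Lemma B3 (Slope Bound).** *There are $\varepsilon_\mu\to0$ and $d_\mu>0$ such that, for $x\in\mathcal D$ and $|y-x|\le d_\mu$,*
$$J_\mu(y)-J_\mu(x)\le\exp\Big(\frac{J_\mu(x)-G(x)+\varepsilon_\mu}{\kappa\mu^2}\Big)|y-x|. \tag{B1}$$
*If $h_-\le-3/2$, the same holds for $h(x)<h_-$, with $H(h_-)$ in place of $J_\mu(x)-G(x)$.*

*Proof.* Take a control from $x\in\mathcal D$ within $\gamma\le\mu$ of optimal. Lemma A2 gives $c_{\rm in}\le J_\mu(x)-G(x)+C\sqrt\mu$, which is bounded by Theorem 1. Lemma B2 then gives
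$$\tau\le T:=\frac{J_\mu(x)-G(x)+o(1)}{\kappa\mu^2}\le C\mu^{-2}.$$

Apply the same control from $y$. The symmetric part of the Jacobian of (1) has eigenvalues in $[-2,1]$, so $|y(t)-x(t)|\le e^t|y-x|$. For a suitable $d_\mu$, independent of $x$ and $\gamma$, this distance stays below $c_0\mu$ up to time $\tau$. Use $|\nabla q|\le C(1+q)$ before $\tau$, and Lemma B1 at time $\tau$, to obtain
$$J_\mu(y)\le J_\mu(x)+\gamma+C\mu^{-2}e^T|y-x|.$$
Let $\gamma\to0$ and absorb the prefactor into $\varepsilon_\mu$.

Now let $h(x)<h_-\le-3/2$. A nearly optimal trajectory crosses the level $h_-$ before entering $B_{2\rho}$. Applying the preceding bound to its tail gives $c_{\rm in}\le H(h_-)+C\sqrt\mu$. The same proof therefore works once we know that $J_\mu(x)=O(1/\mu)$.

To check this, pump until $h=h_-$. At rest, push toward the bottom, or in either direction if already there. With $\xi=\theta-\pi$, each arc of constant torque satisfies
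$$\ddot\omega+\beta\mu\dot\omega+(\cos\xi)\,\omega=0,\qquad \cos\xi\ge\tfrac12.$$
By Sturm comparison, each such arc has bounded duration. Between successive amplitudes $\xi_1$ and $\xi_2$, the energy gain is at least $(1-2\beta)\mu(\xi_1+\xi_2)$ and at most $(\xi_2^2-\xi_1^2)/2$. Hence $\xi_2-\xi_1\ge2(1-2\beta)\mu$. The level $h_-$ is reached in time $O(1/\mu)$, and Theorem 1 applies from there. ∎

### B.2 The Value on the Barrier

We first check that the backward continuation defining $\Sigma_\mu$ consists of swings for as long as it stays in a band.

For $\chi=-1$, the speed increases backward from $x_E$ to $\theta=0$. Further back, the energy is positive and increasing. For $\chi=1$, measure the angle from the top along an ascending half swing. Then
$$\frac{d}{d\phi}\frac{\omega^2}2=\sin\phi-\mu+\beta\mu|\omega|>0\qquad\text{while }\sin\phi>\mu,$$
so the backward motion cannot stop before the bottom. In both cases, (A4) shows that each swing changes the energy by an amount between $c\mu$ and $C\mu$.

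Let $x$ be as in Theorem 2, and let $x^*(t)$ follow $\Sigma_\mu$ forward from $x$. By symmetry, assume $x^*(t)\to x_E$. With the coasting prefix, it forms a chain with apex energies $h_0^*,\dots,h^*_{n^*}$. The last apex is $x_E$ if $\chi=1$, and the last crossing of $\theta=0$ if $\chi=-1$. Thus
$$-C\mu^2\le\chi h^*_{n^*}<0,\qquad \chi h_k^*\le-c\mu\quad(k<n^*).$$
By (A5), $n^*=\nu(x)+O(\sqrt\mu)$.

Consider any admissible trajectory from $x$ with cost at most $G+H+1$. We claim that its chain has length $n\ge n^*+1$.

Compare the energies $e(\phi)$ and $e^*(\phi)$ along corresponding swings. By (A2), the function $Y=\chi(e-e^*)$ satisfies
$$Y'=(\chi v-\mu)-\chi\beta\mu(|\omega|-|\omega^*|)\le0\qquad\text{wherever }Y\ge0.$$
So the inequality $Y\le0$ persists along a swing. It holds at $x$. It also holds at the start of swing $k\ge2$ if $\chi h_{k-1}\le\chi h^*_{k-1}$: when $\chi=1$ the competitor starts at rest at $a(h_{k-1})\ge a(h^*_{k-1})$, and when $\chi=-1$ both start at $\phi=0$.

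If $\chi=1$, the competitor is never faster and stops at no greater angle. If $\chi=-1$, it is never slower and reaches the top. In both cases $\chi h_k\le\chi h_k^*$. By induction and (A3), it makes at least $n^*$ swings, and $\chi h_{n^*}\le\chi h^*_{n^*}<0$.

After swing $n^*$, measure the angle in the direction of the next swing. Let $\phi^*(t)$ be the solution with $v=-\mu$ that starts at the last reference apex. It is constant if $\chi=1$, and it increases strictly to $\theta_E$ if $\chi=-1$. The difference $\xi=\phi-\phi^*$ starts with $\xi,\dot\xi\ge0$. While $|\phi|<\pi/2$,
$$\ddot\xi+\beta\mu\dot\xi\ge g(t)\xi\qquad\text{for some }g(t)>0.$$
Hence $\xi$ and $\dot\xi$ stay nonnegative. The competitor cannot turn back, so admissibility forces it past $\theta_E$ and into another swing. This proves the claim.

Lemma A2 now gives $J_\mu(x)\ge G+H-C\sqrt\mu$. Together with Theorem 1(i), this proves Theorem 2(i).

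### B.3 The Profile

**A cheaper state nearby.** Let $t_1$ be the first time at which $x^*$ reaches $\overline B_{R_0}$. This happens on the last half swing, since the earlier apexes have $|h|\ge c\mu$. By (A10) and Section A.3, the cost up to $t_1$ is $G(x)+O(\sqrt\mu)$, and $t_1=O(\mu^{-1}\log(1/\mu))$.

After $t_1$ the control is $-\mu$ and $|x^*|=O(\mu)$. In this region the Jacobian of (1) is $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)+O(\mu)$. As $x^*$ lies on the stable manifold,
$$|x^*(t)-x_E|\le C\mu e^{-(t-t_1)/2}.$$

Let $y(t)$ use the same open-loop control as $x^*$, with
$$y(t_1)=x^*(t_1)-(d,d),\qquad d=\tfrac12\delta e^{-2t_1}.$$
Gronwall's inequality, applied backward, gives $|y(t)-x^*(t)|\le\delta$ on $[0,t_1]$. The two costs on this interval differ by $o(1)$.

After $t_1$, both components of $x^*-y$ stay positive. Their sum $Z$ satisfies $\dot Z=(1+O(\mu))Z$ until it reaches $\mu/2$. This happens at a time $t_2$ with
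$$t_2-t_1=(1+O(\mu))\log\frac\mu{4d}=\frac{\alpha+o(1)}{\kappa\mu^2}.$$
On $[t_1,t_2]$ the running cost of $y$ is
$$\kappa\mu^2(1+O(\mu^2))+O\big(\mu(|x^*-x_E|+Z)\big),$$
and its integral is $\alpha+o(1)$. At time $t_2$ the state $y$ has $\theta+\omega=\mu/2+o(\mu)$, so it lies in $\mathcal C_{1/4}$. By Lemma B1,
$$J_\mu(y(0))\le G(x)+\alpha+o(1).$$
Put $\alpha_0=\min\{\alpha,H(h(x))\}$. Using also $x$ itself as a candidate, the minimum in (8) is at most $G(x)+\alpha_0+o(1)$.

**No nearby state is much cheaper.** Apply Lemma B3 on a slightly larger band. On the disc $|y-x|\le\delta$, the function $J_\mu$ is then continuous, and $G$ varies by $O(\delta/\mu)=o(1)$.

Fix $\epsilon>0$, and suppose that some $y$ in the disc has $J_\mu(y)-G(y)\le\alpha_0-2\epsilon$. Follow the segment from $y$ toward $x$ until $J_\mu-G$ first equals $\alpha_0-\epsilon$. Such a point exists by part (i). By (B1), the increase of $J_\mu$ along this piece is at most
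$$\delta\exp\Big(\frac{\alpha-\epsilon+\varepsilon_\mu}{\kappa\mu^2}\Big)=o(1).$$
But the increase is at least $\epsilon-o(1)$. This is a contradiction for small $\mu$.

The minimum in (8) is therefore $G(x)+\alpha_0+o(1)$. Subtracting it from the value in part (i) proves (8). ∎

## Appendix C. Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** Choose a band with $h_+>\sup_Uh$ and $h_-\le-3/2$. Lemma B3 and Theorem 1(i) show that $J_\mu$ is locally Lipschitz on $U$, and that
$$\limsup_{\mu\to0}\kappa\mu^2\log\|\nabla J_\mu\|_{L^\infty(U)}\le H_U+\operatorname*{osc}_{[-2,h_-]}H.$$
Since $H$ is continuous, letting $h_-\downarrow-2$ gives the upper bound in (9).

For the lower bound, fix $0<\alpha'<H_U$. Choose $x_0\in U$, not an apex, with $h(x_0)\ne0$ and $H(h(x_0))>\alpha'$. By Section B.2 and symmetry, some swing of $\Sigma_\mu$ passes the angle of $x_0$ in the same direction, with energy within $C\mu$ of $h(x_0)$. This gives points $x_\mu\in\Sigma_\mu$ with $x_\mu\to x_0$. Theorem 2 supplies $y_\mu$ such that
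$$|y_\mu-x_\mu|\le e^{-\alpha'/(\kappa\mu^2)},\qquad J_\mu(x_\mu)-J_\mu(y_\mu)=H(h(x_0))-\alpha'+o(1). \tag{C1}$$
For small $\mu$, the segment between these points lies in $U$. Hence $\|\nabla J_\mu\|_{L^\infty(U)}\ge c\,e^{\alpha'/(\kappa\mu^2)}$. Letting $\alpha'\uparrow H_U$ proves (9). The last assertion follows from $H\le S_0=H(0)$. ∎

**Proof of Corollary 4.** The lower bound is trivial if $\alpha\ge H_U$. Otherwise use (C1) with $\alpha<\alpha'<H_U$. A function with Lipschitz constant at most $e^{\alpha/(\kappa\mu^2)}$ changes by $o(1)$ between $x_\mu$ and $y_\mu$. At one of these points its error is therefore at least $\frac12(H(h(x_0))-\alpha')-o(1)$. Let $H(h(x_0))\to H_U$ and $\alpha'\downarrow\alpha$.

For the upper bound on a disc, take $0<\alpha'<\alpha$ and set
$$f=\min\{J_\mu,\ G+\alpha'\}+\tfrac12(H_U-\alpha')_+.$$
By Theorem 1(i), $\sup_U|f-J_\mu|\le\frac12(H_U-\alpha')_++o(1)$. Almost everywhere, either $\nabla f=\nabla G=O(1/\mu)$, or $\nabla f=\nabla J_\mu$ and $J_\mu-G\le\alpha'$. By (B1) and convexity of the disc, $f$ has Lipschitz constant at most $e^{\alpha/(\kappa\mu^2)}$ for small $\mu$. Let $\alpha'\uparrow\alpha$. ∎

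## References

- K. J. Åström and K. Furuta. Swinging up a pendulum by energy control. *Automatica* 36, 2000.
- M. Bardi and I. Capuzzo-Dolcetta. *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser, 1997.
- A. Bombrun and J.-B. Pomet. The averaged control system of fast oscillating control systems. *SIAM J. Control Optim.* 51, 2013. arXiv:1112.0983.
- P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.
- J. R. Cary and R. T. Skodje. Phase change between separatrix crossings. *Physica D* 36, 1989.
- V. Gaitsgory and S. Rossomakhine. On near optimal control of systems with slow observables. arXiv:1608.03335, 2016.
- H. Han and H. Yang. On the nonsmooth geometry and neural approximation of the optimal value function of infinite-horizon pendulum swing-up. *L4DC*, PMLR 242:654–666, 2024. arXiv:2312.17467.
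- J. Hauser and H. Osinga. On the geometry of optimal control: the inverted pendulum example. *American Control Conference*, 2001.
- T. Holzhüter. Optimal regulator for the inverted pendulum via Euler–Lagrange backward integration. *Automatica* 40, 2004.
- T. Hu and Z. Lin. *Control Systems with Actuator Saturation*. Birkhäuser, 2001.
- K. Kunisch and D. Vásquez-Varas. Structure preserving approximation of semiconcave functions. arXiv:2602.07770, 2026.
- M. Lutter, B. Belousov, K. Listmann, D. Clever and J. Peters. HJB optimal feedback control with deep differential value functions and action constraints. arXiv:1909.06153, 2019.
- A. Neishtadt and A. Vasiliev. Phase change between separatrix crossings in slow–fast Hamiltonian systems. *Nonlinearity* 18, 2005.
- A. Ovseevich. Complexity of the minimum-time damping of a physical pendulum. arXiv:1311.5729, 2013.
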